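\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ve}[1]{\boldsymbol{#1}}
\newcommand{\x}{\ve x}\newcommand{\y}{\ve y}\newcommand{\z}{\ve z}
\newcommand{\w}{\ve w}\newcommand{\p}{\ve p}\newcommand{\e}{\ve e}
\newcommand{\va}{\ve a}\newcommand{\vb}{\ve b}\newcommand{\vc}{\ve c}
\newcommand{\vu}{\ve u}\newcommand{\vv}{\ve v}
\newcommand{\vxi}{\ve\xi}\newcommand{\veta}{\ve\eta}
\newcommand{\Pd}{\mathcal{P}_d}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\diag}{diag}

\title{Generic convergence of the nonlinear Gauss--Seidel method\\ for smoothly coupled blocks}
\author{Claude}
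\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Powell showed that exact cyclic minimization over three blocks of variables can cycle around nonstationary points. We prove that this failure is nongeneric. The objective is the sum of a function with locally Lipschitz gradient and of arbitrary proper lower semicontinuous functions of the single blocks. After the addition of almost any separable quadratic $\sum_j(a_jx_j+\frac12b_jx_j^2)$, every bounded cyclic Gauss--Seidel sequence converges R-linearly to a blockwise minimizer of the perturbed objective, for every starting point and every choice among tied minimizers. After the addition of almost any block separable polynomial of degree at most $4n+3$, where $n$ is the number of variables, bounded sequences converge for every update order that visits each block infinitely often. For smooth problems with convex constraints, this second result also gives convergence to a stationary point when each update is only as good as one Armijo gradient projection step. Linear perturbations are not enough for the first result, degree $n-1$ is not enough for the second when $n\ge3$, and a H\"older continuous gradient is enough for neither.
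\end{abstract}

\section{Introduction}\label{sec:intro}
We consider the problem
\begin{equation}\label{minF}
\min_{\x\in\R^n}F(\x)\equiv f(\x)+\sum_{i=1}^m\varphi_i(\x_i),
\end{equation}
where $\x=(\x_1,\dots,\x_m)$, $\x_i\in\R^{n_i}$ and $n_1+\dots+n_m=n$, under the following assumptions:
\begin{itemize}
\item[(H1)] $f:\R^n\to\R$ is differentiable and $\nabla f$ is Lipschitz continuous on bounded sets;
\item[(H2)] each $\varphi_i:\R^{n_i}\to\R\cup\{+\infty\}$ is lower semicontinuous and not identically $+\infty$.
\end{itemize}
Indicator functions $\varphi_i$ give the minimization of $f$ over a product of closed sets. The basic decomposition scheme for \eqref{minF} is the nonlinear Gauss--Seidel method
\begin{equation}\label{GS}
\x_i^{(k+1)}\in\arg\min_{\veta}F(\x_1^{(k+1)},\dots,\x_{i-1}^{(k+1)},\veta,\x_{i+1}^{(k)},\dots,\x_m^{(k)}),\qquad i=1,\dots,m.
\end{equation}
In 1973 Powell \cite{Powell} found smooth functions of three variables for which \eqref{GS} produces a bounded sequence with no stationary limit point. Even for two variables and a smooth convex objective, the iterates may fail to converge \cite{BoltePauwels}.

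There have been two main responses to such examples. One is to restrict the problem, by requiring two blocks, unique block minimizers or some form of convexity \cite{Bertsekas,Grippo,Razaviyayn,Tseng}. The other is to prevent long moves, by a proximal term \cite{ABS,Grippo}, a linearization \cite{BST} or a shrinking trust region \cite{LyuLi}. The method of Bonettini, Prato and Rebegoldi \cite{BPR}, which extends \cite{Bonettini}, is of the second kind. It replaces each subproblem in \eqref{GS} by a bounded number of Armijo steps along generalized gradient projections, and its limit points are stationary. For nonconvex problems, convergence of the whole sequence is usually obtained by combining such a safeguard, or strong convexity in each block, with the Kurdyka--\L ojasiewicz inequality \cite{ABS,BST,XuYin}.

These results leave open whether Powell's phenomenon is typical. His best known example is sensitive to perturbations \cite[Section 3.1]{Wright}, but this does not exclude other examples that are robust. We show that, under (H1)--(H2), bounded cycles are never robust. The iteration is left unchanged and one fixed function $g$, which may be arbitrarily small, is added to the objective. Our two main results concern $F+g$.
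\begin{itemize}
\item For almost every $g(\x)=\sum_j(a_jx_j+\frac12b_jx_j^2)$, every bounded cyclic Gauss--Seidel sequence converges R-linearly to a point that is minimal in each block (Theorem \ref{thm:cyclic}). If $F$ is bounded below and all $b_j$ are positive, so that $g$ is a weighted Tikhonov term, boundedness is automatic.
\item For almost every block separable polynomial $g$ of degree at most $4n+3$, bounded sequences converge to a stationary point for every order that visits each block infinitely often (Theorem \ref{thm:order}). This covers exact minimization and, for smooth problems with convex constraints, the method of \cite{BPR} with no bound on the number of inner iterations.
\end{itemize}
The exceptional null set does not depend on the starting point or on any choice made by the algorithm. No convexity, semialgebraicity or Kurdyka--\L ojasiewicz inequality is assumed for exact minimization. We make no claim about the unperturbed iteration, and the limit need not be a local minimizer.

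A small perturbation does not make the block minimizers unique. For instance, $(x_1^2-1)^2+x_1x_2$, plus any small quadratic of the above form, has two minimizers in $x_1$ when $x_2=-a_1$. Since the iterates depend on $g$, they may well approach such ties. What we exclude is a whole sweep that starts with a move and makes no progress.

Generic optimality conditions go back at least to Spingarn and Rockafellar \cite{Spingarn}; see \cite{DIL} for the semialgebraic case. The closest algorithmic results known to us concern the rank-one approximation of generic tensors \cite{HuLi,WangChu}, where the subproblems have explicit and unique solutions. We borrow Minty's parametrization of monotone graphs \cite{Minty}, used for nonconvex functions in \cite{Poliquin}, the normal map of Robinson \cite{Robinson}, and the technique of counting dimensions in a finite dimensional family of perturbations \cite{SYC}.

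Section \ref{sec:stat} introduces the stationarity notions and a Lipschitz parametrization of the subgradients. Section \ref{sec:cyclic} treats the cyclic method and Section \ref{sec:order} treats arbitrary orders and inexact updates. Section \ref{sec:sharp} tests the assumptions by means of counterexamples, and Section \ref{sec:concl} lists some remaining questions.

\section{Block stationarity and separable perturbations}\label{sec:stat}
Assumptions (H1)--(H2) are in force in Sections \ref{sec:stat}--\ref{sec:order}. We write $\x_i$ for a block, $x_j$ for a scalar coordinate, and $\x[i,\veta]$ for the point $\x$ with its $i$-th block replaced by $\veta$. We also set $B_R=\{\x:\|\x_i\|\le R,\ i=1,\dots,m\}$.

Let $\Pd$ be the family of functions $g(\x)=\sum_ig_i(\x_i)$, where each $g_i$ is a polynomial of degree at most $d$. ``Almost every'' and ``null'' refer to the Lebesgue measure on the coefficients. We put $f_g=f+g$ and $F_g=F+g$.

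\begin{definition}\label{def:stat}
A vector $\vu$ is a \emph{proximal subgradient} of $\varphi_i$ at $\vxi\in\dom\varphi_i$ if, for some $r>0$,
\begin{equation}\label{prox}
\varphi_i(\veta)\ge\varphi_i(\vxi)+\vu^T(\veta-\vxi)-\frac r2\|\veta-\vxi\|^2
\end{equation}
for all $\veta$ near $\vxi$. With respect to $F_g$, a point $\x\in\dom F$ is
\begin{itemize}
\item[a)] \emph{$i$-minimal} if $F_g(\x)\le F_g(\x[i,\veta])$ for all $\veta\in\R^{n_i}$;
\item[b)] \emph{$i$-stationary} if $-\nabla_if_g(\x)$ is a proximal subgradient of $\varphi_i$ at $\x_i$.
\end{itemize}
It is a \emph{block minimizer} if a) holds for all $i$, and it is \emph{stationary} if b) holds for all $i$.
\end{definition}
By (H1), $i$-minimal points are $i$-stationary. At a stationary point, zero is a proximal subgradient of $F_g$, hence also a Fr\'echet and a limiting subgradient.

\begin{example}
If $\varphi_i$ is the indicator function of a closed convex set $\Omega_i$, condition b) reads $\nabla_if_g(\x)^T(\veta-\x_i)\ge0$ for all $\veta\in\Omega_i$, which is the notion used in \cite{BPR}. Assumption (H2) also allows spheres, rank constraints, finite sets and the $\ell_0$ penalty.
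\end{example}

For positive integers $R,r$, let $G_i(R,r)$ be the set of pairs $(\vxi,\vu)$ such that $\|\vxi\|\le R$, $\|\vu\|\le r$, $\varphi_i(\vxi)\le r$, and \eqref{prox} holds whenever $\|\veta\|\le R$. This set increases with $r$. Let $D_i(R,r)$ be its projection on the first component, and let $D(R,r)=\prod_iD_i(R,r)$.

\begin{lemma}\label{lem:graph}
The following statements hold.
\begin{itemize}
\item[(i)] $G_i(R,r)$ is compact and $\varphi_i$ is Lipschitz continuous on $D_i(R,r)$. For every $g\in\Pd$, the function $F_g$ is continuous on $D(R,r)$ and its $i$-minimal points in $D(R,r)$ form a closed set.
\item[(ii)] Any two pairs in $G_i(R,r)$ satisfy
\begin{equation}\label{hypo}
(\vu-\vu')^T(\vxi-\vxi')\ge-r\|\vxi-\vxi'\|^2.
\end{equation}
There is a map $\p_i:\R^{n_i}\to\R^{n_i}$ such that $\p_i((r+1)\vxi+\vu)=\vxi$ for all $(\vxi,\vu)\in G_i(R,r)$ and
\begin{equation}\label{firm}
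\|\p_i(\w)-\p_i(\w')\|^2\le(\p_i(\w)-\p_i(\w'))^T(\w-\w')\qquad\forall\,\w,\w'\in\R^{n_i}.
\end{equation}
\item[(iii)] If $\vu$ is a proximal subgradient of $\varphi_i$ at $\vxi$ and $\|\vxi\|\le R$, then $(\vxi,\vu)\in G_i(R,r)$ for all large $r$.
\item[(iv)] Given $g$ and $R$, there is $r$ such that $(\x_i,-\nabla_if_g(\x))\in G_i(R,r)$ for all $i$ and all $i$-minimal points $\x\in B_R$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) The set $G_i(R,r)$ is bounded, and it is closed by (H2). By \eqref{prox}, $\varphi_i$ has Lipschitz constant $r+rR$ on $D_i(R,r)$. Hence, for fixed $\veta\in\dom\varphi_i$, both sides of the inequality $F_g(\x)\le F_g(\x[i,\veta])$ are continuous on $D(R,r)$.

(ii) Adding two instances of \eqref{prox} gives \eqref{hypo}. The pairs $(\vxi,\vu+r\vxi)$ therefore lie in the graph of a maximal monotone operator $A$. By Minty's theorem \cite{Minty}, $\p_i=(I+A)^{-1}$ is single valued, is defined everywhere and satisfies \eqref{firm}.

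(iii) Inequality \eqref{prox} holds near $\vxi$. For large $r$ it holds in the rest of the ball, because $\varphi_i$ is bounded below there.

(iv) We have $\varphi_i(\veta)\ge\varphi_i(\x_i)+f_g(\x)-f_g(\x[i,\veta])$ for all $\veta$. One fixed $\veta\in\dom\varphi_i$ gives a uniform upper bound on $\varphi_i(\x_i)$. The other conditions follow since $\nabla f_g$ is bounded and Lipschitz continuous on $B_R$.
\end{proof}

For each $(R,r)$ we fix the maps $\p_i$ once and for all and write $\p(\w)=(\p_1(\w_1),\dots,\p_m(\w_m))$. This map is nonexpansive and does not depend on $g$. We shall repeatedly use a standard fact \cite{EvansGariepy}:
\begin{itemize}
\item[(N)] Let $E\subseteq\R^N$ and let $\Psi:E\to\R^{N'}$ be Lipschitz continuous on bounded subsets of $E$. Then $\Psi(E)$ is null if $N<N'$, or if $N=N'$ and $E$ is null.
\end{itemize}

\section{Cyclic Gauss--Seidel method with a quadratic perturbation}\label{sec:cyclic}
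Throughout this section
\begin{equation}\label{quad}
g(\x)=\sum_{j=1}^n\Big(a_jx_j+\frac12b_jx_j^2\Big),\qquad(\va,\vb)\in\R^{2n},
\end{equation}
so that $\nabla g(\x)=\va+\diag(\vb)\x$. The method is stated in Algorithm \ref{alg:GS}, with the notation of \cite{BPR} for the partial updates. We consider the infinite sequences that it can generate; in particular, the minima are attained along the sequences under study.

\begin{algorithm}[ht]\caption{Cyclic Gauss--Seidel method for $F_g$}\label{alg:GS}
Choose $\x^{(0)}\in\dom F$.\\
\textsc{For} $k=0,1,2,\dots$
\begin{itemize}
\item[1.] Set $\z(k,0)=\x^{(k)}$.
\item[2.] \textsc{For} $i=1,\dots,m$, choose any $i$-minimal point $\z(k,i)$ that differs from $\z(k,i-1)$ at most in block $i$.
\item[3.] Set $\x^{(k+1)}=\z(k,m)$.
\end{itemize}
\textsc{End}
\end{algorithm}

The first proposition rules out the limiting cycles of Powell's type.

\begin{proposition}\label{prop:sweep}
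For almost every $(\va,\vb)$ the following holds. Let $(i_1,\dots,i_m)$ be a permutation of $(1,\dots,m)$. Let $\z^0,\dots,\z^m$ be such that, for $\ell=1,\dots,m$, the points $\z^{\ell-1}$ and $\z^\ell$ differ at most in block $i_\ell$ and are both $i_\ell$-minimal. Then $\z^1=\z^0$.
\end{proposition}
\begin{proof}
There are finitely many permutations, so we may take $i_\ell=\ell$. Suppose that such points exist for a given $(\va,\vb)$, with $\z^1\ne\z^0$. Put $\x=\z^0$ and $\y=\z^m$, so that $\z^i=(\y_1,\dots,\y_i,\x_{i+1},\dots,\x_m)$. Put also $\ve s=\nabla g(\x)$ and $\ve t=\nabla g(\y)$. Let $O$ be the set of scalar indices outside the first block, and let $C=\{j\in O:x_j\ne y_j\}$. By Lemma \ref{lem:graph}(iv), there are $R$ and $r$ such that
\begin{equation}\label{gamma}
\begin{aligned}
&(\y_i,-\ve t_i-\nabla_if(\z^i))\in G_i(R,r), &&i=1,\dots,m,\\
&(\x_i,-\ve s_i-\nabla_if(\z^{i-1}))\in G_i(R,r), &&i=2,\dots,m,\\
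&|y_j-x_j|\ge1/r, &&j\in C,\\
&y_j=x_j,\quad t_j=s_j, &&j\in O\setminus C.
\end{aligned}
\end{equation}
It suffices to show that the pairs $(\va,\vb)$ arising in this way for fixed $R,r,C$ form a null set.

We first parametrize the solutions of \eqref{gamma}. These conditions involve only the vectors
\[
Z=(\y,\x_2,\dots,\x_m),\qquad U=(\ve t,\ve s_2,\dots,\ve s_m)
\]
of $\R^{2n-n_1}$. They define a compact set $\Gamma$ of pairs $(Z,U)$, which is independent of $(\va,\vb)$. The partial gradients of $f$ in \eqref{gamma} form a Lipschitz function of $Z$ on $\Gamma$, say with constant $L$. Summing \eqref{hypo} over the $2m-1$ inclusions, we obtain
\[
(U-U')^T(Z-Z')\le(r+L)\|Z-Z'\|^2
\]
for any two pairs in $\Gamma$. Thus $W=(r+L+1)Z-U$ satisfies $\|Z-Z'\|\le\|W-W'\|$, and $(Z,U)$ is a Lipschitz function of $W$. By the last line of \eqref{gamma}, two entries of $W$ coincide for each $j\in O\setminus C$. Hence $W$ ranges over a compact subset $K$ of a subspace of dimension $n+|C|$.

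Next we recover the perturbation. Let $\vb'=(b_j)_{j\notin C}\in\R^{n-|C|}$; this vector includes all the weights of the first block. The formulas
\[
b_j=\frac{t_j-s_j}{y_j-x_j}\quad(j\in C),\qquad\va=\ve t-\diag(\vb)\y
\]
give $(\va,\vb)=\Psi(W,\vb')$. The map $\Psi$ is defined on $K\times\R^{n-|C|}$, which we view as a subset of $\R^{2n}$, and it is Lipschitz continuous on bounded sets.

Finally we use the tie in the first block. Up to a constant, $F_g(\veta,\x_2,\dots,\x_m)$ is equal to
\begin{equation}\label{first}
f(\veta,\x_2,\dots,\x_m)+\varphi_1(\veta)+\ve t_1^T(\veta-\y_1)+\frac12\sum_{j=1}^{n_1}b_j(\eta_j-y_j)^2.
\end{equation}
Let $M$ be the set of those $(W,\vb')\in K\times\R^{n-|C|}$ for which $\veta=\y_1$ minimizes \eqref{first}. It is closed by Lemma \ref{lem:graph}(i). Let $\e$ be the direction that increases $b_1,\dots,b_{n_1}$ by one and leaves $W$ and the other weights unchanged. Moving by $\tau\e$ adds $\frac\tau2\|\veta-\y_1\|^2$ to \eqref{first}. So, for $\tau>0$, we have $M+\tau\e\subseteq M$, and $\y_1$ is the only minimizer at the points of $M+\tau\e$. In our case $\x_1\ne\y_1$ is a second minimizer, and therefore $(W,\vb')$ belongs to
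\[
M_0=M\setminus\bigcup_{k\ge1}(M+\e/k).
\]
This Borel set meets each line parallel to $\e$ in at most one point, so it is null by Fubini's theorem. By (N), $\Psi(M_0)$ is null.
\end{proof}

The second proposition concerns the behavior near a block minimizer. For given $R,r$ consider the normal map
\begin{equation}\label{Phi}
\Phi(\w)=\w-(r+1)\p(\w)+\nabla f_g(\p(\w)).
\end{equation}
For an $n\times n$ matrix $J$ we write $J=J_L+J_U$, where $J_L$ is the block lower triangular part, including the diagonal blocks. We call $J$ \emph{regular} if $J_L$ is invertible and $T=-J_L^{-1}J_U$ has no eigenvalue of modulus one. In this case $J=J_L(I-T)$ is invertible.

\begin{proposition}\label{prop:regular}
For almost every $(\va,\vb)$ and for all $R,r$, the map $\Phi$ is differentiable at each of its zeros, with a regular Jacobian.
\end{proposition}
\begin{proof}
Fix $R,r$. By Rademacher's theorem, $\p$ and $\nabla f\circ\p$ are differentiable at almost every $\w$. Fix such a point and call the two Jacobians $P$ and $H$. The matrix $P$ is block diagonal. By \eqref{firm} and (H1), there is a constant $L$ such that, for all real and hence all complex vectors,
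\begin{equation}\label{lin}
\|P_i\vv_i\|^2\le\operatorname{Re}\,(P_i\vv_i)^*\vv_i,\qquad\|H_{i\ell}\vv_\ell\|\le L\|P_\ell\vv_\ell\|.
\end{equation}
The Jacobian of $\Phi$ at $\w$ is $J=I-(r+1)P+H+\diag(\vb)P$. The function
\[
\Delta(\w,\vb)=\det(J_L)\,\det(J_L\otimes J_L-J_U\otimes J_U)
\]
is a polynomial in $\vb$. It is nonzero exactly when $J_L$ is invertible and $\lambda\lambda'\ne1$ for all eigenvalues $\lambda,\lambda'$ of $T$. Since $T$ is real, we may take $\lambda'=\bar\lambda$, so $\Delta\ne0$ implies that $J$ is regular.

We check that $\Delta(\w,\cdot)$ is not the zero polynomial. Take all $b_j$ equal to some $\tau>r+mL$, and suppose that $(J_L+\zeta J_U)\vv=0$ with $\zeta\in\mathbb C$, $|\zeta|\le1$. The $i$-th block row is
\begin{equation}\label{row}
\vv_i+(\tau-r-1)P_i\vv_i+\sum_{\ell\le i}H_{i\ell}\vv_\ell+\zeta\sum_{\ell>i}H_{i\ell}\vv_\ell=0.
\end{equation}
Choose $i$ maximizing $\|P_i\vv_i\|$ and multiply by $(P_i\vv_i)^*$. By \eqref{lin}, $(\tau-r)\|P_i\vv_i\|^2\le mL\|P_i\vv_i\|^2$. Hence $P\vv=0$, and then \eqref{lin} and \eqref{row} give $\vv=0$. It follows that $J_L$ is invertible and that $T$ has spectral radius less than one, so $\Delta\ne0$.

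By Fubini's theorem, the pairs $(\w,\vb)$ for which one of the two Jacobians does not exist, or $\Delta(\w,\vb)=0$, form a null subset of $\R^{2n}$. The equation $\Phi(\w)=0$ is equivalent to
\[
\va=(r+1)\p(\w)-\w-\nabla f(\p(\w))-\diag(\vb)\p(\w).
\]
The resulting map $(\w,\vb)\mapsto(\va,\vb)$ is Lipschitz continuous on bounded sets. We conclude by (N) and a countable union over $R,r$.
\end{proof}

Together, the two propositions give our first main result.

\begin{theorem}\label{thm:cyclic}
Assume (H1)--(H2) and let $g$ be given by \eqref{quad}. For almost every $(\va,\vb)\in\R^{2n}$ the following statements hold.
\begin{itemize}
\item[(i)] Every bounded set contains finitely many block minimizers of $F_g$.
\item[(ii)] Every bounded sequence generated by Algorithm \ref{alg:GS} converges R-linearly to a block minimizer of $F_g$, which is in particular stationary.
\item[(iii)] For every $R$ there is a constant $C$, depending only on $F$, $g$ and $R$, such that, for all $\varepsilon\in(0,\frac12)$, any sequence generated by Algorithm \ref{alg:GS} and contained in $B_R$ has at most $C\log(1/\varepsilon)$ terms at distance greater than $\varepsilon$ from the set of block minimizers.
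\end{itemize}
\end{theorem}
\begin{proof}
Let $(\va,\vb)$ satisfy the conclusions of Propositions \ref{prop:sweep} and \ref{prop:regular}. Fix an integer $R$, take $r$ from Lemma \ref{lem:graph}(iv) and put $D=D(R,r)$.

If $\bar\x\in B_R$ is a block minimizer, then $\bar\w=(r+1)\bar\x-\nabla f_g(\bar\x)$ satisfies $\p(\bar\w)=\bar\x$ and $\Phi(\bar\w)=0$. The set $\mathcal W$ of these points $\bar\w$ is bounded. The zeros of $\Phi$ form a closed set, and they are isolated because the Jacobians are invertible. Thus $\mathcal W$ is finite, which proves (i).

Consider a sequence generated by the algorithm and contained in $B_R$. All its partial updates lie in $B_R$, and those from $\x^{(1)}$ onwards lie in $D$. For $k\ge1$ define
\[
\w_i^{(k)}=(r+1)\x_i^{(k)}-\nabla_if_g(\z(k-1,i)),\qquad i=1,\dots,m.
\]
By Lemma \ref{lem:graph}, $\p(\w^{(k)})=\x^{(k)}$. Substitution in \eqref{Phi} gives
\begin{equation}\label{GSw}
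\Phi_i(\w_1^{(k+1)},\dots,\w_i^{(k+1)},\w_{i+1}^{(k)},\dots,\w_m^{(k)})=0,\qquad i=1,\dots,m.
\end{equation}

We claim that for each $\rho>0$ there is $\gamma>0$, independent of the sequence, with the following property. If $k\ge2$ and
\begin{equation}\label{quiet}
F_g(\x^{(k-1)})-F_g(\x^{(k+2)})<\gamma,
\end{equation}
then $\w^{(k)}$ and $\w^{(k+1)}$ are within $\rho$ of the same point of $\mathcal W$. Otherwise, take counterexamples with $\gamma\to0$. Along a subsequence, the $3m+1$ successive points from $\x^{(k-1)}$ to $\x^{(k+2)}$ converge to $\z^0,\dots,\z^{3m}\in D$. By Lemma \ref{lem:graph}(i), these limits have the same value of $F_g$, and each $\z^\ell$ with $\ell\ge1$ is minimal in the block just updated. The point $\z^{\ell-1}$ is then minimal in that block too. Any $m$ consecutive updates form a permutation of the blocks, so Proposition \ref{prop:sweep} gives $\z^0=\dots=\z^{2m}$. This point is a block minimizer, and both $\w^{(k)}$ and $\w^{(k+1)}$ tend to the corresponding point of $\mathcal W$. This contradiction proves the claim.

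We now choose $\rho$. For $\bar\w\in\mathcal W$, let $T$ be associated with the Jacobian $J$ of $\Phi$ at $\bar\w$. Split $\e=\e_s+\e_u$ along the stable and unstable subspaces of $T$. There are a norm $|\e|=\max\{|\e_s|,|\e_u|\}$ and a number $\mu\in(0,1)$ such that
\[
|T\e_s|\le\mu|\e_s|,\qquad|T\e_u|\ge\mu^{-1}|\e_u|.
\]
We use the same $\mu$ for all $\bar\w\in\mathcal W$ and fix $\theta\in(\mu,1)$. With $\e^k=\w^{(k)}-\bar\w$, equation \eqref{GSw} gives $J_L\e^{k+1}+J_U\e^k=o(|\e^k|+|\e^{k+1}|)$. Hence, if $\rho$ is small enough,
\begin{equation}\label{pert}
|\e^{k+1}-T\e^k|\le(\theta-\mu)|\e^k|\qquad\text{whenever }\|\e^k\|,\|\e^{k+1}\|\le\rho.
\end{equation}
We also require that distinct points of $\mathcal W$ be more than $2\rho$ apart, and we take $\gamma$ from the claim.

The objective values decrease, so \eqref{quiet} fails for at most $3(\max_DF_g-\min_DF_g)/\gamma$ indices $k\ge2$. The other indices $k\ge2$ form a uniformly bounded number of intervals $k_0\le k<k_1$, and the last interval has $k_1=\infty$. On each interval the point $\bar\w$ is fixed and \eqref{pert} holds. Since $\mu^{-1}-(\theta-\mu)\ge\theta^{-1}$, we have there
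\[
|\e_s^{k+1}|\le\theta|\e^k|,\qquad\text{and}\qquad|\e_u^{k+1}|\ge\theta^{-1}|\e^k|\ \text{ if }\ |\e_u^k|\ge|\e_s^k|.
\]
If $|\e_u^k|\ge|\e_s^k|$ at some index, this inequality persists to the end of the interval, and the norm is multiplied by at least $\theta^{-1}$ at each step. If instead $|\e_u^k|<|\e_s^k|$, the same holds at all earlier indices of the interval, and $|\e^k|\le\theta^{k-k_0}|\e^{k_0}|$. As $\|\e^k\|\le\rho$ throughout, in both cases
\[
\|\x^{(k)}-\p(\bar\w)\|\le\|\e^k\|\le C'\max\{\theta^{k-k_0},\theta^{k_1-k}\},
\]
where $\theta^\infty=0$ and $C'$ does not depend on the sequence. The last interval gives (ii). Each interval contains $O(\log(1/\varepsilon))$ indices at which the right-hand side exceeds $\varepsilon$, which gives (iii).
\end{proof}

\begin{corollary}\label{cor:tikhonov}
Assume (H1)--(H2) and let $F$ be bounded below. For almost all weights $\vb\in(0,\infty)^n$ and centers $\vc\in\R^n$, the cyclic Gauss--Seidel method for
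\[
\widetilde F(\x)=F(\x)+\frac12\sum_{j=1}^nb_j(x_j-c_j)^2
\]
is well defined from every point of $\dom F$, and every sequence it generates converges R-linearly to a block minimizer of $\widetilde F$.
\end{corollary}
\begin{proof}
The sublevel sets of $\widetilde F$ are compact, so the subproblems have solutions and the sequences are bounded. The change of parameters $(\vb,\vc)\mapsto(-\diag(\vb)\vc,\vb)$ is a diffeomorphism onto its image, and Theorem \ref{thm:cyclic} applies.
\end{proof}

\noindent{\it Remark.} Small weights make the limit $\bar\x$ nearly stationary for the original problem. Indeed, $\vu=\diag(\vb)(\vc-\bar\x)$ is a proximal subgradient of $F$ at $\bar\x$, and $\|\vu\|^2\le2(\max_jb_j)(\widetilde F(\x^{(0)})-\inf F)$.

\section{Block descent methods with arbitrary order}\label{sec:order}
We now allow both the order and the block solver to vary, and we index the points by single updates.

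\begin{definition}\label{def:descent}
A bounded sequence $\{\z^{(t)}\}\subseteq\dom F$, with indices $i_t\in\{1,\dots,m\}$, is a \emph{block descent sequence} for $F_g$ if
\begin{itemize}
\item[(D1)] $\z^{(t+1)}$ differs from $\z^{(t)}$ at most in block $i_t$, and every index occurs infinitely often;
\item[(D2)] $F_g$ has the same finite value at all the limit points;
\item[(D3)] for each $i$, every limit point of the subsequence $\{\z^{(t)}:i_t=i\}$ is $i$-stationary.
\end{itemize}
\end{definition}
The definition imposes no restriction on the length of the steps or on the time between two updates of a block. In the next two examples we consider bounded sequences satisfying (D1).

\begin{example}\label{ex:exact}
Suppose that $\z^{(t+1)}$ is $i_t$-minimal for all $t$. Once each block has been updated, the sequence stays in some set $D(R,r)$, by Lemma \ref{lem:graph}(iv). The objective is continuous on this set and nonincreasing along the sequence, so (D2) holds. Suppose that $(\z^{(t)},\z^{(t+1)})\to(\x,\x')$ along a subsequence with $i_t=i$. Then $\x'$ is $i$-minimal, has the same value as $\x$ and differs from it at most in block $i$. Hence $\x$ is $i$-minimal, which gives (D3).
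\end{example}

\begin{example}\label{ex:armijo}
Let each $\varphi_i$ be the indicator function of a closed convex set $\Omega_i$, and let $\Omega=\prod_i\Omega_i$. Let $S_i$ be compact parameter sets and let $\ve d_i:\Omega\times S_i\to\R^{n_i}$ be continuous, with $\x_i+\ve d_i(\x,\sigma)\in\Omega_i$. Assume that $\ve d_i(\x,\sigma)=0$ if $\x$ is $i$-stationary, and that $\nabla_if_g(\x)^T\ve d_i(\x,\sigma)<0$ otherwise. These are the properties of the generalized gradient projection directions on which the analysis in \cite{BPR} rests. Given $\beta,\delta\in(0,1)$, the Armijo step uses the largest $\lambda\in\{1,\delta,\delta^2,\dots\}$ such that
\begin{equation}\label{armijo}
f_g(\x[i,\x_i+\lambda\ve d_i])\le f_g(\x)+\beta\lambda\nabla_if_g(\x)^T\ve d_i.
\end{equation}
Suppose that $f_g(\z^{(t+1)})$ is at most the value reached from $\z^{(t)}$ by one Armijo step along $\ve d_{i_t}(\z^{(t)},\sigma_t)$, for some $\sigma_t\in S_{i_t}$. For instance, the update may consist of any positive number of such steps.

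Condition (D2) follows from monotonicity and continuity. If (D3) failed, we would have $(\z^{(t)},\sigma_t)\to(\x,\sigma)$ along a subsequence with $i_t=i$, where $\nabla_if_g(\x)^T\ve d_i(\x,\sigma)<0$. Some $\lambda=\delta^\ell$ satisfies \eqref{armijo} strictly at $(\x,\sigma)$, and hence at all nearby pairs. Infinitely many updates would then decrease $f_g$ by a fixed positive amount, which is impossible for a bounded sequence.
\end{example}

For a set $Q\subseteq\R^n$, let $Q_i=\{\x_i:\x\in Q\}$ and define the \emph{width} $\kappa(Q)=\max_i|Q_i|$, where $|Q_i|$ is the cardinality. A value $\vxi\in Q_i$ is \emph{certified in $Q$} if it is the $i$-th block of an $i$-stationary point of $Q$. Such a point is called a certificate. Let $\nu_i(Q)$ be the number of values in $Q_i$ that are not certified in $Q$. Finally, let $E_i$ be the set of points at which $\varphi_i$ has a proximal subgradient.

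Each value in $Q_i$ has $n_i$ degrees of freedom, and a certificate imposes $n_i$ equations. Only the uncertified values are thus available to keep the points of $Q$ on one level set. The next proposition makes this count precise.

\begin{proposition}\label{prop:count}
Let $d\ge4n+3$. For almost every $g\in\Pd$, every nonempty set $Q\subseteq E_1\times\dots\times E_m$ with $\kappa(Q)\le2n+2$ on which $F_g$ is constant satisfies
\begin{equation}\label{count}
\kappa(Q)\le1+\sum_{i=1}^mn_i\nu_i(Q).
\end{equation}
\end{proposition}
\begin{proof}
Suppose that $Q$ violates \eqref{count} for a given $g$. Write $Q_i=\{\vxi_{i,1},\dots,\vxi_{i,k_i}\}$, so that each point of $Q$ is described by an $m$-tuple of indices. Choose a certificate for each certified value. Choose also $i_0$ with $k_{i_0}=\kappa=\kappa(Q)$, and points $\x^1,\dots,\x^\kappa\in Q$ with distinct $i_0$-th blocks.

If $\vxi_{i,\ell}$ has the chosen certificate $\x$, put $\vu_{i,\ell}=-\nabla_if_g(\x)$. If it is not certified, let $\vu_{i,\ell}$ be any proximal subgradient at $\vxi_{i,\ell}$. By Lemma \ref{lem:graph}(iii), there are $R,r$ such that $(\vxi_{i,\ell},\vu_{i,\ell})\in G_i(R,r)$ for all $i,\ell$. There are countably many possibilities for $R$, $r$ and all the index data above, so we may fix them.

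The vectors $(r+1)\vxi_{i,\ell}+\vu_{i,\ell}$ form a point $\w\in\R^N$, with $N=\sum_ik_in_i$. Let $K$ be the bounded set of all $\w$ obtained from pairs in the sets $G_i(R,r)$ for which $\vxi_{i,1},\dots,\vxi_{i,k_i}$ are distinct for each $i$. By Lemma \ref{lem:graph}, the quantities $\vxi_{i,\ell}$, $\vu_{i,\ell}$ and $\varphi_i(\vxi_{i,\ell})$ are Lipschitz functions of $\w\in K$. The perturbation satisfies
\begin{align*}
\nabla g_i(\vxi_{i,\ell})&=-\vu_{i,\ell}-\nabla_if(\x)&&\text{if $\vxi_{i,\ell}$ has the chosen certificate $\x$},\\
g(\x^h)-g(\x^1)&=F(\x^1)-F(\x^h),&&h=2,\dots,\kappa.
\end{align*}
This is a linear system $A(\w)g=c(\w)$ in the coefficients of $g$, where $A$ and $c$ are Lipschitz continuous on $K$. The number of scalar equations is
\[
M=N-\sum_in_i\nu_i(Q)+\kappa-1>N.
\]

The matrix $A(\w)$ has rank $M$ for all $\w\in K$. To see this, multiply $\prod_{h\ne\ell}\|\veta-\vxi_{i,h}\|^2$ by an affine function of $\veta$. The product can have any value and gradient at $\vxi_{i,\ell}$, while its value and gradient vanish at the other nodes. Its degree is at most $2k_i-1\le4n+3$. Thus all the values and gradients of the $g_i$ at the nodes can be prescribed independently. In particular, the values of $g_{i_0}$ can be used to solve the last $\kappa-1$ equations for any right-hand side.

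Let $N'$ be the number of coefficients of $g$. Cover $K$ by countably many sets, on each of which a fixed $M\times M$ minor of $A(\w)$ is bounded away from zero. On each such set, Cramer's rule expresses $g$ as a function of $\w$ and of $N'-M$ coefficients, and this function is Lipschitz continuous on bounded sets. Since $N+N'-M<N'$, the conclusion follows from (N).
\end{proof}

Fix a perturbation $g$ as in Proposition \ref{prop:count} and a block descent sequence for $F_g$. Let $\Lambda$ be its set of limit points. For a given block $i$, let $t^+$ denote the first time $s\ge t$ with $i_s=i$. By (D1),
\begin{equation}\label{wait}
\z_i^{(t^+)}=\z_i^{(t)}.
\end{equation}
Hence, if $\z^{(t_k)}\to\x$ with $t_k\to\infty$, condition (D3) shows that every limit point of $\{\z^{(t_k^+)}\}$ is a certificate for $\x_i$. It follows that
\begin{equation}\label{allcert}
\nu_i(\Lambda)=0,\qquad\Lambda_i\subseteq E_i,\qquad i=1,\dots,m.
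\end{equation}
We cannot yet apply \eqref{count} to $\Lambda$, which might be infinite. Nor can we simply take a finite subset, since each certificate may bring in new uncertified values. The next proposition overcomes this difficulty.

A \emph{window} is an interval of integers $[s,e]$, and it \emph{uses} the blocks $i_s,\dots,i_{e-1}$. A \emph{limit of windows} is the Hausdorff limit of sets $\{\z^{(t)}:s_k\le t\le e_k\}$ with $s_k\to\infty$. It is a nonempty compact subset of $\Lambda$. By boundedness, every sequence of windows with $s_k\to\infty$ has a subsequence that admits a limit.

\begin{proposition}\label{prop:window}
For $g$ as in Proposition \ref{prop:count} and any block descent sequence for $F_g$, every limit of windows has width at most $n+1$.
\end{proposition}
\begin{proof}
Given $\y\in\Lambda$, call a set $Q\subseteq\Lambda$ \emph{$\y$-complete} if, for each $i$, all values in $Q_i\setminus\{\y_i\}$ are certified in $Q$. Such a set has $\nu_i(Q)\le1$ for all $i$. By (D2), \eqref{allcert} and \eqref{count},
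\begin{equation}\label{gap}
Q\text{ is $\y$-complete and }\kappa(Q)\le2n+2\quad\Longrightarrow\quad\kappa(Q)\le n+1.
\end{equation}

Let $Q$ be the limit of the windows $[s_k,e_k]$. Passing to a subsequence, assume that $\z^{(e_k)}\to\y$. We first note that $Q$ is $\y$-complete. Indeed, a value $\vxi\in Q_i\setminus\{\y_i\}$ is the limit of $\z_i^{(t_k)}$ for some $t_k\in[s_k,e_k]$. For large $k$ we have $\z_i^{(t_k)}\ne\z_i^{(e_k)}$, so $t_k^+<e_k$. By \eqref{wait} and (D3), there is a certificate for $\vxi$ in $Q$.

We now prove the statement for windows using at most $q$ blocks, by induction on $q$. If $q=0$, the limit is a single point. Let $q\ge1$. We may assume that the blocks used by the windows all belong to a fixed set $I$ with $|I|=q$. The main step is to show that each $\x\in Q$ lies in a $\y$-complete set of width at most $n+1$.

Choose $\tau_k\in[s_k,e_k]$ with $\z^{(\tau_k)}\to\x$. Cut $[\tau_k,e_k]$, from left to right, into consecutive pieces. A piece starting at $s$ ends at the first $e\le e_k$ such that $\{i_s,\dots,i_e\}\supseteq I$, or at $e_k$ if there is no such time. The next piece starts at $e+1$. Once $e_k$ has been reached, all further pieces are taken to be $[e_k,e_k]$.

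Each piece uses a proper subset of $I$. After a diagonal extraction, the $h$-th pieces have a limit for every $h$, and this limit has width at most $n+1$ by the induction hypothesis. Let $Q^h$ be the union of the first $h$ of these limits. It is itself a limit of windows, so it is complete with respect to some point of $\Lambda$. If $\kappa(Q^h)\le n+1$, then $\kappa(Q^{h+1})\le2n+2$, and \eqref{gap} gives $\kappa(Q^{h+1})\le n+1$. Thus all the sets $Q^h$ have width at most $n+1$. They increase and have at most $(n+1)^m$ points, so $Q^h=Q^{h+1}$ for some $h$.

This set $Q^h$ contains $\x$, and we check that it is $\y$-complete. A value $\vxi\in Q_i^h\setminus\{\y_i\}$ is the limit of $\z_i^{(t_k)}$ with $t_k$ in the first $h$ pieces. As before, $t_k^+<e_k$ for large $k$, and in particular $i\in I$. Piece $h+1$ either contains a time with $i_t=i$ or ends at $e_k$. In both cases $t_k^+$ lies in the first $h+1$ pieces. Hence $\vxi$ has a certificate in $Q^{h+1}=Q^h$. This completes the main step.

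The union of two $\y$-complete sets of width at most $n+1$ is $\y$-complete, and by \eqref{gap} it again has width at most $n+1$. Therefore every finite subset of $Q$ has width at most $n+1$, and so does $Q$.
\end{proof}

Our second main result now follows.

\begin{theorem}\label{thm:order}
Assume (H1)--(H2) and let $d\ge4n+3$. For almost every $g\in\Pd$, every block descent sequence for $F_g$ converges to a stationary point of $F_g$. In particular, this holds for all bounded sequences generated as in Example \ref{ex:exact} or Example \ref{ex:armijo}, in any order that visits each block infinitely often. In the case of Example \ref{ex:exact} the limit is a block minimizer.
\end{theorem}
\begin{proof}
Take $g$ as in Proposition \ref{prop:count}. The set $\Lambda$ is compact, so we can choose $e_k\ge k$ such that each point of $\Lambda$ is within $1/k$ of $\{\z^{(t)}:k\le t\le e_k\}$. The distance from $\z^{(t)}$ to $\Lambda$ tends to zero, and hence $\Lambda$ is a limit of windows. Proposition \ref{prop:window} gives $\kappa(\Lambda)\le n+1$. We may now apply \eqref{count}, and \eqref{allcert} gives $\kappa(\Lambda)=1$. Thus $\Lambda$ is a single point, which is $i$-stationary for all $i$ by (D3). In Example \ref{ex:exact} the same point was shown to be $i$-minimal for all $i$.
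\end{proof}

\noindent{\it Remark.} Consider an exact potential game \cite{Monderer} with nonempty compact action sets in the spaces $\R^{n_i}$ and a potential satisfying (H1). Adding a private cost $g_i(\x_i)$ for each player adds $g$ to the potential. By Theorems \ref{thm:cyclic} and \ref{thm:order}, sequential best responses converge to a pure Nash equilibrium for almost all private costs in the respective families, and for the respective orders of play.

\section{Sharpness of the assumptions}\label{sec:sharp}
We show that the degrees and the smoothness required above cannot be substantially reduced. In all the examples the blocks are scalar and the $\varphi_i$ are indicator functions of compact intervals. The failure occurs for a whole neighborhood of $g=0$. The first two examples rely on a particular choice among tied minimizers, while in the third all the minimizers along the sequence are unique.

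\begin{proposition}\label{prop:degree}
\begin{itemize}
\item[(i)] There is a quadratic $f$ on $[-1,1]^3$ such that, for every small $g\in\mathcal P_1$, Algorithm \ref{alg:GS} can generate a sequence with no stationary limit point.
\item[(ii)] For every $n\ge3$ there are a polynomial $f$ on $[-1,1]^n$ and a periodic order visiting all the blocks such that, for every small $g\in\mathcal P_{n-1}$, exact minimization in this order can generate a sequence with no stationary limit point.
\end{itemize}
\end{proposition}
\begin{proof}
(i) Take Powell's quadratic form $f(\x)=-x_1x_2-x_2x_3-x_1x_3$. Its Hessian is invertible, so $f_g(\x)=f(\x-\vc)$ up to a constant, with $\vc$ small. Consider
\[
\x^{(k)}=\vc+\tfrac12(-1)^k(1,-1,1).
\]
Whenever a coordinate is updated, the other two entries of $\x-\vc$ sum to zero. The subproblem is then constant, and the update is allowed. The points $\x^{(k)}$ are interior and different from $\vc$, so they are not stationary.

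(ii) Put $d=n-1$, fix $0<t_1<\dots<t_d<1$ and let
\[
f(t,\y)=\sum_{j=1}^d\Big(y_j(t^j-t_j^j)+\frac12y_j^2\Big).
\]
Write $g=\sum_{j=0}^d\theta_jt^j+\sum_{j=1}^dg_j(y_j)$ and set $\bar y_j=-\theta_j$. Then $f_g(\cdot,\bar\y)$ is constant. For small $g$, the function $f_g$ is strictly convex in each $y_j\in[-1,1]$. Its partial derivative at $(t,\bar\y)$ is $t^j-t_j^j+\bar y_j+g_j'(\bar y_j)$, which vanishes at a point $\tau_j$ close to $t_j$ and at no $\tau_\ell$ with $\ell\ne j$. Use the order $t,y_1,t,y_2,\dots,t,y_d$, and select $t=\tau_j$ just before $y_j$ is updated. The sequence visits only the interior nonstationary points $(\tau_j,\bar\y)$.
\end{proof}

Thus two is the smallest possible degree in Theorem \ref{thm:cyclic}. For $n\ge3$, the smallest degree for which Theorem \ref{thm:order} holds for all problems in $n$ variables lies between $n$ and $4n+3$. The last example uses a self-similar construction, in the spirit of the classical counterexamples to Sard's theorem \cite{Whitney}, to store the perturbation in additional variables and cancel it.

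\begin{proposition}\label{prop:holder}
Let $\alpha\in(0,1)$ and $d\ge1$. There are a box, whose dimension depends on $\alpha$ and $d$, and a function $f$ with $\alpha$-H\"older continuous gradient on it, with the following property. For every small $g\in\Pd$, Algorithm \ref{alg:GS} generates from a suitable starting point a sequence with no stationary limit point, and all the subproblems it meets have a unique solution.
\end{proposition}
\begin{proof}
Let $f_0(\x)=-x_1x_2-x_2x_3-x_1x_3+\sum_{i=1}^3\max\{|x_i|-1,0\}^2$ be Powell's function \cite{Powell}, on $[-2,2]^3$. If the other two coordinates have sum $s$ with $0<|s|\le2$, the unique minimizer in a coordinate is $\operatorname{sign}(s)(1+|s|/2)$. Starting from $(-\frac32,\frac54,-\frac98)$, the successive new values are therefore $(-1)^t(1+2^{-t})$, $t\ge4$. The limit points $\pm(1,-1,1)$ of the sweeps are interior and not stationary.

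Let $\ve\mu(\x)\in\R^N$, $N=3d$, collect the monomials $x_i^j$ with $1\le j\le d$. We add variables $\y\in[-1,1]^k$, where $\alpha k+(1+\alpha)N<k-1$, and put $\Pi=\{\y:\sum_jy_j=0\}$. For small $\lambda>0$, choose a $\frac12\lambda^\alpha$-net $V$ in the unit ball of $\R^k$ and a $\lambda^{1+\alpha}$-net $\Theta$ in the unit ball of $\R^N$, with
\[
|V\times\Theta|=O(\lambda^{-\alpha k-(1+\alpha)N}).
\]
The ball $\{\|\y\|\le\frac12\}$ contains at least a constant times $\lambda^{1-k}$ disjoint closed balls of radius $\lambda$ centered on $\Pi$. We fix $\lambda$ so small that each $\omega\in V\times\Theta$ can be assigned its own ball, with center $\e(\omega)$.

For a word $s=(\omega_1,\dots,\omega_\ell)$, where $\omega_j=(\vv_j,\ve\theta_j)$, put $\vc_s=\sum_{j\le\ell}\lambda^{j-1}\e(\omega_j)$. Associate with $s$ the ball of center $\vc_s$ and radius $\lambda^\ell$. Words of equal length have disjoint balls. The ball of any extension of $s$ lies within distance $\lambda^\ell/2$ of $\vc_s$. Let $\chi$ be smooth, supported in the open unit ball and equal to one on the ball of radius $\frac12$. Define $h=\sum_{\ell\ge1}h_\ell$, where
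\[
h_\ell(\x,\y)=\sum_{s\text{ of length }\ell}\chi\Big(\frac{\y-\vc_s}{\lambda^\ell}\Big)\Big(\lambda^{\alpha(\ell-1)}\vv_\ell^T(\y-\vc_s)+\lambda^{(1+\alpha)(\ell-1)}\ve\theta_\ell^T\ve\mu(\x)\Big).
\]
For bounded $\x$, the derivatives of $h_\ell$ of order $j\le2$ are $O(\lambda^{(1+\alpha-j)\ell})$. So $h$ is continuously differentiable, and its gradients at two points of the box at distance $\rho$ differ by at most $C\sum_\ell\min\{\lambda^{\alpha\ell},\lambda^{(\alpha-1)\ell}\rho\}=O(\rho^\alpha)$.

Up to a constant, write $g=\ve\theta^T\ve\mu(\x)+\gamma(\y)$. Let $g$ be so small that $\|\ve\theta\|\le1$, $\|\nabla\gamma(0)\|\le1$, and $\nabla\gamma$ has Lipschitz constant at most $\frac12\lambda^\alpha$ on $[-1,1]^k$. We choose letters one at a time so that the word $s$ of length $\ell$ satisfies
\[
\Big\|\ve\theta+\sum_{j\le\ell}\lambda^{(1+\alpha)(j-1)}\ve\theta_j\Big\|\le\lambda^{(1+\alpha)\ell},\qquad
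\Big\|\nabla\gamma(\vc_s)+\sum_{j\le\ell}\lambda^{\alpha(j-1)}\vv_j\Big\|\le\lambda^{\alpha\ell}.
\]
Both bounds hold for the empty word. Given them for $\ell$, the nets provide a letter that reduces the two errors to at most $\lambda^{(1+\alpha)(\ell+1)}$ and $\frac12\lambda^{\alpha(\ell+1)}$. The center then moves by at most $\lambda^\ell$, which adds at most $\frac12\lambda^{\alpha+\ell}\le\frac12\lambda^{\alpha(\ell+1)}$ to the second error.

The centers converge to a point $\bar\y\in\Pi$. At $\bar\y$ the cutoffs of the chosen words equal one and have zero gradient, while all the others vanish together with their gradients. Consequently $(h+g)(\x,\bar\y)$ is independent of $\x$, and $\nabla_{\y}(h+g)(\x,\bar\y)=0$ for all $\x$. Within the box, changing one coordinate of $\bar\y$ by $t$ therefore changes $h+g$ by at most $C_0|t|^{1+\alpha}$, where $C_0$ is independent of $\x$ and $g$. Set
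\[
f(\x,\y)=f_0(\x)+h(\x,\y)+(C_0+1)\Big|\sum_jy_j\Big|^{1+\alpha}.
\]
At every point $(\x,\bar\y)$ of the box, each $\bar y_j$ is the unique minimizer of its subproblem. Starting from $\bar\y$, these variables never move, and $\x$ follows Powell's sequence.
\end{proof}

\noindent{\it Remark.} The dimension in Proposition \ref{prop:holder} grows with $d$, but a variant applies to all degrees at once, and so also to the degree in Theorem \ref{thm:order}. Restrict each of $x_1,x_2,x_3$ to $\{-1,1\}$, as (H2) allows. Every separable polynomial in $\x$ is then affine on the feasible set, so the construction works with $\ve\mu(\x)=\x$ and $N=3$, for all small $g\in\Pd$. At $\y=\bar\y$, the sequence $\x^{(k)}=(-1)^k(1,-1,1)$ is generated by exact updates, as in Proposition \ref{prop:degree}(i), and it does not converge. This variant uses ties and concerns only the failure of convergence.

\section{Conclusions}\label{sec:concl}
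When the coupling term has a locally Lipschitz gradient, bounded nonconvergent Gauss--Seidel sequences are exceptional, for any number of blocks and any proper lower semicontinuous separable terms. Almost every perturbation of the form \eqref{quad} makes all bounded cyclic sequences converge R-linearly to a block minimizer. Almost every block separable polynomial of degree at most $4n+3$ gives convergence of bounded sequences for all orders that visit each block infinitely often. For smooth problems with convex constraints, such a perturbation also makes a bound on the inner iterations unnecessary.

Our constants depend on the perturbation and are not explicit, and an estimate of their distribution would give a smoothed complexity bound. We also do not know whether a single Tikhonov weight can replace the $n$ weights in Corollary \ref{cor:tikhonov}, or what the exact degree threshold is for arbitrary orders.

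\end{document}
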